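\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\G}{\mathcal{G}}
\renewcommand{\S}{\mathcal{S}}
\DeclareMathOperator{\atanh}{atanh}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Adaptive Crowdsourcing in the Large-Degree Dawid-Skene Model:\\
Exact Optimal Error and No Hard Phase in the Limit of Rare Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schmidt and Zdeborov\'a found that, in the dense limit of the Dawid-Skene model, message passing can miss the Bayes-optimal error when most workers are spammers. In their setting the tasks are assigned at random and in advance. We let the requester choose every question in view of the earlier answers. We consider binary tasks, known bounded priors, one given label, and workloads that diverge but cover a vanishing fraction of the tasks. Our main result concerns crowds with a fraction $\mu$ of experts of arbitrarily distributed reliability. After the large-system limit we let $\mu\to0$, keeping the expert signal per task fixed and the signal per expert proportional to $\log(1/\mu)$. We determine the smallest error of any adaptive scheme, with unlimited computation, by an explicit formula. Polynomial-time schemes approach this error with a bounded number of rounds and an arbitrarily small fraction of the allowed answers. The adaptive problem therefore has no hard phase in this limit, although for unbiased labels message passing on a random assignment does no better than guessing. For an arbitrary bounded prior we do not obtain the exact optimum, but we prove that halving the effective noise is enough for polynomial-time schemes to match it.
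\end{abstract}

\section{Introduction}

A requester on a crowdsourcing platform makes two decisions: which worker is asked which question, and how the answers are combined into labels. Neither the labels nor the abilities of the workers are known beforehand, and each must be learned through the other. The standard model of this situation is due to Dawid and Skene \cite{DS}. In its one-coin form, worker $i$ answers each binary task correctly with an unknown probability $p_i$.

Much is known about the second decision when the assignment is a random graph. Karger, Oh and Shah \cite{KOS} gave an algorithm whose budget is minimax optimal up to a constant factor. Ok, Oh, Shin and Yi \cite{Ok} proved that belief propagation is asymptotically optimal once each task has enough workers. The exact error exponent for many answers per task was found in \cite{GLZ}. Schmidt and Zdeborov\'a \cite{SZ} introduced a dense limit, with many weak answers, in which the theory of low-rank matrix estimation \cite{LKZ,Miolane} gives the optimal error at every noise level. They found a \emph{hard phase} for crowds in which a few experts are hidden among spammers. In that phase the labels can be estimated well, but approximate message passing (AMP) fails to do so. Recent results on polynomial estimators in the related spiked Wigner model \cite{Li,FJSW} support the belief that no efficient way of combining the same answers does better.

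This leaves the first decision. A requester does not have to fix the assignment in advance. It can dismiss workers, stop asking about tasks that are settled, and test newcomers on tasks that are partly settled. Two questions follow. What is the smallest error that a given crowd allows? And does reaching it require solving a hard inference problem?

Earlier results on adaptive assignment hold up to constant factors \cite{KOS,KO}, or use control questions with known answers to estimate the workers \cite{HJV,LSI}. We know of no exact result at a fixed positive error when the reliabilities are unknown. The difficulty lies in the lower bound. An adaptive assignment graph depends on the answers, so the cavity and interpolation methods behind \cite{SZ} do not apply. Bounds that reveal the reliabilities to the requester ignore the cost of finding the experts.

The aim of this paper is to answer both questions for the crowds in which the hard phase was found, $P_\theta=(1-\mu)\delta_0+\mu\phi$, in the limit $\mu\to0$. We assume known bounded priors, one given label, and diverging but sublinear workloads. Theorem~\ref{thm:rare} gives the optimal adaptive error for every expert distribution $\phi$ and every bias of the labels, and shows that polynomial time suffices to approach it. Theorem~\ref{thm:all} gives bounds for an arbitrary crowd. They confine any computational gap to a factor of two in the noise.

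The lower bound rests on a family of convex functions that interpolates between Wald's bound for sequential tests \cite{Wald} and the entropy bound. It reveals the strongest experts and charges all other workers for the information needed to identify them. The matching scheme uses the same answers to identify an expert and to label the tasks. Several ingredients have precedents. Drift arguments for posterior probabilities are classical in coding with feedback \cite{Burnashev}. A cost of $\log(1/\mu)$ per active user appears in many-access channels \cite{CCG}, and the related all-or-nothing behaviour of sparse priors is studied in \cite{BMR}. Early dismissal of candidates is used in distilled sensing \cite{HCN}. Our staggered groups of tasks resemble spatial coupling \cite{KRU,KMSSZ}, which removes hard phases in non-adaptive problems.

Section~\ref{sec:model} defines the model and states the theorems. Section~\ref{sec:phase} describes the resulting phase diagram and compares it with that of the random assignment. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:scheme} constructs and analyzes the scheme.

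\section{The Adaptive Dawid-Skene Model at Large Degree}\label{sec:model}

\subsection{Definition of the model}

There are $N$ workers and $M$ tasks. The rescaled reliabilities $\theta_i$ are drawn independently from a law $P_\theta\neq\delta_0$ of bounded support. The labels $v_j\in\{\pm1\}$ are drawn independently with $\P(v_j=-1)=\beta\in(0,1/2]$. We write $y_0=1-2\beta$ for their mean. Given these variables, the answers are independent with
\begin{equation}
\P(Y_{ij}=\pm1\mid\theta_i,v_j)=\tfrac12\,(1\pm s\,\theta_iv_j).
\end{equation}
The requester knows $s$ and both priors. It is also given the label of one task, since otherwise symmetric priors leave a global sign undetermined.

A \emph{scheme} asks questions $(i,j)$ one after another. Each choice is an arbitrary, possibly randomized, function of the earlier answers. No pair may be asked twice, and no worker may be asked more than $R$ questions. The scheme then outputs labels $\hat v_j$, with error rate $\ER=M^{-1}\sum_j\P(\hat v_j\neq v_j)$. We take the limit
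\begin{equation}\label{eq:limit}
N\to\infty,\qquad M/N\to\alpha,\qquad R\to\infty,\qquad Rs^2\to A:=\alpha/\Delta ,
\end{equation}
with $\alpha,\Delta\in(0,\infty)$. In the notation of \cite{SZ}, $s^2=\nu/N$, $R=(1-\rho)M$, and $\Delta$ is the effective noise. Our lower bounds need only \eqref{eq:limit}. Our schemes also need
\begin{equation}\label{eq:sub}
R/N\to0 ,
\end{equation}
that is, $\rho\to1$ at an arbitrarily slow rate. Some condition of this kind is needed for adaptivity to matter: at $\rho=0$ every pair can be asked, and there is no assignment to choose.

Let $\ER^*$ be the infimum of $\liminf\ER$ over all sequences of schemes. Call a sequence \emph{efficient} if it runs in polynomial time, with unit-cost real arithmetic and sampling, and poses its questions in a number of rounds that does not grow with $N$. Let $\ER^{\rm alg}$ be the infimum of $\limsup\ER$ over efficient sequences. A hard phase of the adaptive problem is a region where $\ER^{\rm alg}>\ER^*$.

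\subsection{One worker and one task}

Throughout, $\xi$ and $\xi'$ are independent standard Gaussian variables. A worker is described by the state evolution function
\begin{equation}
q(a)=\E\Big[\big(\E[\theta\mid a\theta+\sqrt a\,\xi]\big)^2\Big],\qquad\theta\sim P_\theta .
\end{equation}
It is continuous, nondecreasing, and positive for $a>0$.

A task is described by its \emph{belief} $y$, the posterior mean of its label. For $\kappa\in(0,1]$ define the even convex function $U_\kappa$ by
\begin{equation}
U_\kappa(0)=U_\kappa'(0)=0,\qquad U_\kappa''(y)=\frac{2\min(1-y^2,\kappa)}{(1-y^2)^2}.
\end{equation}
The two ends of this family are
\[
U_1(y)=(1+y)\log(1+y)+(1-y)\log(1-y),\qquad W(y):=\lim_{\kappa\to0}U_\kappa(y)/\kappa=y\atanh y .
\]
Here $U_1/2$ is $\log2$ minus the entropy of a label with mean $y$. For $y\ge y_0$ put
\[
F_\kappa(y)=U_\kappa(y)-U_\kappa(y_0),\qquad F_0(y)=W(y)-W(y_0).
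\]
Since $W''=2/(1-y^2)^2$, the functions $U_1-U_\kappa$ and $\kappa W-U_\kappa$ are even and convex. Moreover
\begin{equation}\label{eq:F}
F_\kappa\le\min(F_1,\kappa F_0),\qquad\text{and}\qquad F_\kappa(y)=\kappa F_0(y)\ \text{ if }\ 0<\kappa\le1-y^2 .
\end{equation}

These functions are costs of a sequential test. Let $h(t)=\atanh y_0+vt+B_t$, with $B$ a Brownian motion. The belief $y(t)=\tanh h(t)$ solves $\dd y=(1-y^2)\,\dd\tilde B$, where $\tilde B$ is the innovation Brownian motion. If $\tau$ is the first time at which $|y(t)|=y$, It\^o's formula gives
\begin{equation}\label{eq:ito}
F_\kappa(y)=\E\int_0^\tau\min\big(1-y(t)^2,\kappa\big)\,\dd t,\qquad F_0(y)=\E\tau .
\end{equation}

\subsection{Optimal error and its attainability}

The main result concerns the priors
\begin{equation}\label{eq:rare}
P_\theta=(1-\mu)\delta_0+\mu\phi,\qquad L=\log\frac1\mu,\qquad\Delta=\frac\mu b,\qquad A=\frac{2L}c,\qquad\alpha=A\Delta .
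\end{equation}
The constants $b,c>0$ and the law $\phi$, of bounded support, stay fixed as $\mu\to0$. Workers drawn from $\phi$ are called \emph{experts}, and they may be adversarial. The parameter $b$ is the number of expert answers available per task, in units of $s^{-2}$. The parameter $c$ is the fraction of its workload that an expert with $|\theta|=1$ must spend on known tasks to stand out from the spammers. This is the scaling in which both quantities matter.

\begin{theorem}[Rare experts]\label{thm:rare}
Assume \eqref{eq:limit}, \eqref{eq:sub} and \eqref{eq:rare}. Let $y^*$ be the largest $y\in[y_0,1)$ such that
\begin{equation}\label{eq:main}
F_\kappa(y)\ \le\ \Gamma_\kappa:=b\;\E_{\theta\sim\phi}\min\big\{\kappa\theta^2,\ (\theta^2-c)_+\big\}\qquad\text{for all }\kappa\in(0,1].
\end{equation}
Then
\[
\lim_{\mu\to0}\ER^*=\lim_{\mu\to0}\ER^{\rm alg}=\frac{1-y^*}2 .
\]
More precisely, for every $\varepsilon>0$ and all small enough $\mu$ there is an efficient scheme with limiting error at most $(1-y^*)/2+\varepsilon$. Its number of rounds does not depend on $\mu$, and for large $N$ it asks at most $\varepsilon NR$ questions in expectation.
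\end{theorem}

The number $y^*$ exists because the conditions are closed and, by \eqref{eq:F}, imply $F_0(y)\le b\,\E_\phi\theta^2$.

For a general crowd we have two bounds of the same form. For $C,I\ge0$ let $\mathcal E(C,I)=(1-y)/2$, where $y$ is the largest number in $[y_0,1)$ with $F_0(y)\le C$ and $F_1(y)\le I$.

\begin{theorem}[Arbitrary crowds]\label{thm:all}
Assume \eqref{eq:limit} and \eqref{eq:sub}. For every $P_\theta\ne\delta_0$ of bounded support,
\begin{equation}\label{eq:sandwich}
\mathcal E\Big(\frac{Aq(A)}\alpha,\ \frac1\alpha\int_0^Aq\Big)\ \le\ \ER^*\ \le\ \ER^{\rm alg}\ \le\ \inf_{0<a<A}\mathcal E\Big(\frac{Aq(a)}\alpha,\ \frac{(A-a)q(a)}\alpha\Big).
\end{equation}
The upper bound holds for schemes that give each worker a single batch of questions. In particular, at fixed $\alpha$,
\begin{equation}\label{eq:two}
\ER^{\rm alg}(\Delta')\le\ER^*(\Delta)\quad\text{whenever}\quad\Delta'\le\frac\Delta{1+w},\qquad w=\frac{\int_0^Aq}{Aq(A)}\le1 .
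\end{equation}
\end{theorem}

To obtain \eqref{eq:two}, apply the upper bound with $A'=\alpha/\Delta'\ge(1+w)A$ and $a=A$. The lower bound in \eqref{eq:sandwich} involves the area under $q$, and the upper bound involves a rectangle inscribed under $q$. The two meet when $q$ approaches a single step.

\section{Phase Diagram for Crowds of Mostly Spammers}\label{sec:phase}

\subsection{Experts of equal strength}

Take the Rademacher-Bernoulli prior of \cite{SZ}, for which $\phi$ is any law on $\{\pm1\}$. Then $\Gamma_\kappa=b\min\{\kappa,(1-c)_+\}$. By \eqref{eq:F}, condition \eqref{eq:main} reduces to
\begin{equation}\label{eq:RB}
F_0(y)\le b\qquad\text{and}\qquad F_1(y)\le b\,(1-c)_+ .
\end{equation}
Define $y_W$ by $F_0(y_W)=b$, and let $c_*=1-F_1(y_W)/b$. By \eqref{eq:ito}, $c_*\in(0,1)$ is the average of $y(t)^2$ over the duration of the sequential test. There are three phases.
\begin{itemize}
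\item \textbf{Oracle phase}, $c\le c_*$. Here $y^*=y_W$. The error is the one that would be optimal if all reliabilities were known.
\item \textbf{Information-limited phase}, $c_*<c<1$. Here $F_1(y^*)=b(1-c)$. Each expert supplies $A/2$ nats. Of these, $\log(1/\mu)$ identify the expert and all the rest reduce the entropy of individual labels.
\item \textbf{Impossible phase}, $c\ge1$. No scheme improves on the prior error $\beta$.
\end{itemize}
The optimal error is continuous across both boundaries.

\subsection{Comparison with the random assignment}

Let $\beta=1/2$, and let $q_v(B)=\E\tanh(B+\sqrt B\,\xi)$. The state evolution of \cite{SZ} is the iteration $B\mapsto q(Aq_v(B))/\Delta$, and a fixed point $B$ has error $\Phi(-\sqrt B)$, with $\Phi$ the normal distribution function. For any $\phi$, estimate \eqref{eq:area} below and the monotonicity of $q$ give $q(xA)=o(\mu)$ for small fixed $x$. The iteration started near $B=0$ thus stays near $0$. As $\mu\to0$, the error of AMP on a random assignment tends to $1/2$ for all $b$ and $c$.

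For experts of equal strength, \eqref{eq:area} and the test in Section~\ref{sec:upper} give
\begin{equation}\label{eq:step}
q(xA)/\mu\to0\quad(x<c),\qquad q(xA)/\mu\to1\quad(x>c).
\end{equation}
We insert this in the Bethe free energy of \cite{SZ}. Its critical points accumulate at $B=0$, at $q_v(B)=c$, and at $B=b$. At each of them the free energy divided by $\alpha$ tends to $\frac12\int_0^B(c-q_v)$. The Bayes-optimal error given in \cite{SZ} therefore tends to $\Phi(-\sqrt b)$ if $\int_0^bq_v>bc$, which is their hard phase, and to $1/2$ if $\int_0^bq_v<bc$.

In both cases the adaptive error is strictly smaller, provided $c<1$. In the second case this is immediate. In the first, the belief $y=\tanh(b+\sqrt b\,\xi)$ has $\E W(y)=b$ and $\E U_1(y)=\int_0^b(1-q_v)<b(1-c)$, so strict convexity gives $y^*>\E|y|$. For $b=2$ and $c=1/3$ the limiting errors are as follows.
\begin{center}
\begin{tabular}{lr}
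random assignment, AMP & $50\%$\\
random assignment, Bayes-optimal estimator & $7.9\%$\\
adaptive assignment, polynomial or unlimited time & $1.6\%$
\end{tabular}
\end{center}

\subsection{The number of answers}

Theorem~\ref{thm:rare} saves answers by dismissing workers early. In the adaptive model of \cite{KOS} this is not possible, because each worker receives one batch and does not return. We obtain the optimal budget in that model as well.

\begin{corollary}\label{cor:batch}
Let $\phi$ be supported on $\{\pm1\}$, and let $\beta=1/2$, $c<1$ and $0<\varepsilon<1/2$. Allow any number of workers, each receiving one batch of at most $R$ questions, where $R\to\infty$, $R/M\to0$ and $Rs^2\to2L/c$. The least expected number of answers per task that achieves limiting error $\varepsilon$ is
\[
\frac{1+o(1)}{\mu s^2}\,\max\Big\{\frac{1-2\varepsilon}2\log\frac{1-\varepsilon}\varepsilon,\ \ \frac{2\,(\log2-H(\varepsilon))}{1-c}\Big\}.
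\]
Here $H$ is the binary entropy in nats, and $o(1)$ vanishes when $M\to\infty$ and then $\mu\to0$.
\end{corollary}

The factor $\mu s^2=\E(2p_i-1)^2$ is the quality of the crowd as defined in \cite{KOS}. The proof is at the end of Section~\ref{sec:upper}.

\section{Lower Bounds for Arbitrary Schemes}\label{sec:lower}

\subsection{Preliminaries}

We generate the answers as follows. Worker $i$ carries signs $Z_{i,1},\dots,Z_{i,R}$. Given $\theta_i$ they are independent with mean $s\theta_i$, and they are independent of the labels. If the $n$-th question to worker $i$ is task $j$, the answer is $v_jZ_{i,n}$. Put
\[
x_{i,n}=\E[\theta_i\mid Z_{i,1},\dots,Z_{i,n}].
\]
Given the labels, the likelihood of a transcript factorizes over the workers, whatever the scheme. So once worker $i$ has answered $n$ questions, the mean of $\theta_i$ given the transcript and all labels is $x_{i,n}$.

With $X=s\sum_{l\le n}Z_{i,l}$ we have
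\[
\prod_{l\le n}(1+s\theta Z_{i,l})=\exp\big(\theta X-\tfrac12\theta^2ns^2+O(s^2(1+|X|))\big).
\]
The central limit theorem for $X$ then gives
\begin{equation}\label{eq:xq}
\E x_{i,n}^2\to q(a)\qquad\text{when }ns^2\to a .
\end{equation}

In this section, sums over tasks omit the task whose label is given. Let $y_j$ be the mean of $v_j$ given any $\sigma$-field that contains the transcript and the randomness of the scheme. Then $\P(\hat v_j\ne v_j)\ge\E(1-|y_j|)/2$. For an even convex function $U$, Jensen's inequality therefore turns an upper bound on the average of $\E U(y_j)$ into the same bound, in the limit, on $U(\bar y)$, where
\[
\bar y:=1-2\,\ER^*\ \ge\ y_0 .
\]

\subsection{Revealing the strong workers}

\begin{proposition}\label{prop:mixed}
Assume \eqref{eq:limit}. Let $\S\subset\mathbb R$ be measurable, and let $\tilde q$ be the function $q$ of the prior $P_\theta$ conditioned on $\theta\notin\S$. For every $\kappa\in(0,1]$,
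\begin{equation}\label{eq:mixed}
\alpha F_\kappa(\bar y)\ \le\ \kappa A\,\E[\theta^2;\theta\in\S]+\P(\theta\notin\S)\int_0^A\tilde q(a)\,\dd a .
\end{equation}
\end{proposition}

\begin{proof}
Call worker $i$ \emph{strong} if $\theta_i\in\S$, and \emph{weak} otherwise. Let $\G_0$ contain the randomness of the scheme, the given label, the set of strong workers and their reliabilities. Let $\G_t$ contain in addition the first $t$ answers. The $t$-th question $(i_t,j_t)$ is $\G_{t-1}$-measurable. We pad the scheme with empty steps up to time $t_*=NR$. Let $y_j(t)=\E[v_j\mid\G_t]$. Let $\iota_t$ be the mutual information between the vector of labels and the $t$-th answer, under the conditional law given $\G_{t-1}$.

The labels are independent given $\G_0$. Subadditivity of entropy and the chain rule give
\begin{equation}\label{eq:chain}
\sum_j\big(\E U_1(y_j(t_*))-U_1(y_0)\big)\le2\,\E\sum_t\iota_t .
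\end{equation}
For a function $U$, write
\[
D_tU=\E\big[U(y_{j_t}(t))-U(y_{j_t}(t-1))\mid\G_{t-1}\big]
\]
for its drift on the task being asked. Set $D_tU=0$ if that task is the given one.

Since $U_1-U_\kappa$ is convex, $(U_1-U_\kappa)(y_j(t))$ is a submartingale for every $j$. We keep its drift only at the steps where a strong worker is asked about $j$:
\begin{equation}\label{eq:subm}
\sum_j\Big(\E(U_1-U_\kappa)(y_j(t_*))-(U_1-U_\kappa)(y_0)\Big)\ge\E\sum_{t:\,i_t\text{ strong}}(D_tU_1-D_tU_\kappa).
\end{equation}
The reliability of a strong worker is known, so its answer depends on the labels only through $v_{j_t}$. Hence $2\iota_t=D_tU_1$ at these steps. Subtracting \eqref{eq:subm} from \eqref{eq:chain} gives
\begin{equation}\label{eq:key}
\sum_j\big(\E U_\kappa(y_j(t_*))-U_\kappa(y_0)\big)\le\E\sum_{t:\,i_t\text{ strong}}D_tU_\kappa+2\,\E\sum_{t:\,i_t\text{ weak}}\iota_t .
\end{equation}

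Consider a strong step. Convexity of $\kappa W-U_\kappa$ gives $D_tU_\kappa\le\kappa D_tW$. We have $W(y_j(t))=\E[v_j\atanh y_j(t)\mid\G_t]$, and an answer $Y$ adds $Y\atanh(s\theta_i)$ to $\atanh y_j$. Thus $D_tW\le s\theta_i\atanh(s\theta_i)$. The first term on the right of \eqref{eq:key} is therefore at most $\kappa NRs^2\,\E[\theta^2;\theta\in\S]\,(1+O(s^2))$.

Now consider the $(n+1)$-st question to a weak worker $i$. The entropy of the answer is at most $\log2$. Given $\G_{t-1}$ and all labels, its mean is $\pm sx_{i,n}$, where $x_{i,n}$ is computed with the conditioned prior. Hence $2\iota_t\le U_1(sx_{i,n})$. These terms are nonnegative, so the second term on the right of \eqref{eq:key} is at most
\begin{equation}\label{eq:weak}
N\,\P(\theta\notin\S)\sum_{n<R}\E\big[U_1(sx_{1,n})\mid\theta_1\notin\S\big].
\end{equation}
Since $U_1(z)=z^2+O(z^4)$, \eqref{eq:xq} and dominated convergence show that the sum tends to $\int_0^A\tilde q$. Divide by $M$ and apply Jensen's inequality.
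\end{proof}

The proof uses no description of the posterior. It holds even if the scheme passes through first order transitions, at which many beliefs change at once.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rare}]
Let $0\notin\S$. We first show that, for $a=O(L)$,
\begin{equation}\label{eq:area}
\P(\theta\notin\S)\int_0^a\tilde q\ \le\ \mu\,\E_\phi\big[(a\theta^2-2L)_+;\theta\notin\S\big]+O(\mu\sqrt L).
\end{equation}
If $\phi(\S^c)=0$, the left side vanishes. Otherwise the conditioned prior is $(1-\mu')\delta_0+\mu'\phi'$, where $\phi'$ is $\phi$ conditioned on $\S^c$ and $\mu'=\mu\phi(\S^c)/\P(\theta\notin\S)\le\mu$. Let $X=a\theta+\sqrt a\,\xi$, with $\theta$ drawn from the conditioned prior, and let
\[
\ell(x)=\int e^{\theta x-a\theta^2/2}\,\phi'(\dd\theta)\ \le\ e^{x^2/2a}.
\]
The I-MMSE identity \cite{GSV} for the scalar Gaussian channel states that
\[
\tfrac12\int_0^a\tilde q=\E\log\big(1-\mu'+\mu'\ell(X)\big).
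\]
The spammers contribute at most $0$ to this expectation, by Jensen's inequality. An expert of reliability $\theta$ contributes at most
\[
\log2+\E\big(X^2/2a-L\big)_+\ \le\ \big(a\theta^2/2-L\big)_++|\theta|\sqrt a+2 .
\]
This proves \eqref{eq:area}.

Now fix $\kappa$ and choose $\S=\{\theta:\theta^2-c>\kappa\theta^2\}$. Insert \eqref{eq:area} with $a=A$ into \eqref{eq:mixed}. Since $\mu A/\alpha=b$ and $2L=cA$, we get
\[
F_\kappa(\bar y)\le b\,\E_\phi[\kappa\theta^2;\theta\in\S]+b\,\E_\phi[(\theta^2-c)_+;\theta\notin\S]+O(L^{-1/2})=\Gamma_\kappa+O(L^{-1/2}).
\]
Every $y\in(y^*,1)$ violates \eqref{eq:main} for some $\kappa$, and $F_\kappa$ is increasing. Hence $\limsup_{\mu\to0}\bar y\le y^*$.
\end{proof}

\subsection{Revealing the other labels}

\begin{proposition}\label{prop:wald}
Under \eqref{eq:limit}, $\alpha F_0(\bar y)\le Aq(A)$.
\end{proposition}

\begin{proof}
Let $y_j$ be the mean of $v_j$ given the transcript, the randomness of the scheme and all other labels. Let $\langle\cdot\rangle_i$ denote the posterior of $\theta_i$ given this information and $v_j$ as well. Put $x_i=\langle\theta\rangle_i$ and $z_{ij}=v_jY_{ij}$. Flipping $v_j$ changes one factor in the likelihood of each worker that answered $j$. Therefore
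\begin{align*}
v_j(\atanh y_j-\atanh y_0)&=-\frac12\sum_{i\text{ answered }j}\log\Big\langle\frac{1-s\theta z_{ij}}{1+s\theta z_{ij}}\Big\rangle_i\\
&=\sum_{i\text{ answered }j}\Big(sz_{ij}x_i-s^2\langle\theta^2\rangle_i+s^2x_i^2+O(s^3)\Big).
\end{align*}
The left side has expectation $\E W(y_j)-W(y_0)$. Sum over $j$, and let $n_i\le R$ be the number of terms that involve worker $i$. Given all reliabilities and labels, the variables $z_{ij}-s\theta_i$ are martingale differences in the order of asking. Hence
\[
\E\Big[sx_i\sum_jz_{ij}\Big]=\E\Big[s\theta_i\sum_jz_{ij}\Big]=s^2\,\E[n_i\theta_i^2]=s^2\,\E[n_i\langle\theta^2\rangle_i].
\]
The first two terms cancel, which leaves
\begin{equation}\label{eq:waldsum}
\sum_j\big(\E W(y_j)-W(y_0)\big)=s^2\sum_i\E\big[n_i\,(x_i^2+O(s))\big].
\end{equation}
The transcript is a function of the labels, the signs $Z$ and the randomness of the scheme. So $x_i$ is a conditional expectation of $x_{i,R}$, and $\E x_i^2\le\E x_{i,R}^2\to q(A)$. The right side of \eqref{eq:waldsum} is at most $N(Aq(A)+o(1))$. Divide by $M$ and apply Jensen's inequality.
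\end{proof}

Proposition~\ref{prop:wald}, together with Proposition~\ref{prop:mixed} for $\S=\emptyset$ and $\kappa=1$, proves the lower bound in Theorem~\ref{thm:all}.

\section{Adaptive Message Passing}\label{sec:scheme}

In our scheme every task runs a sequential test. An answer on a task with belief $y$ carries evidence about the worker in proportion to $y^2$, and information about the task in proportion to $1-y^2$. We start the tests at different times, so that tasks at all stages are available together. Each worker can then be given a mixture of tasks that is just informative enough to identify it. Throughout this section we assume \eqref{eq:limit} and \eqref{eq:sub}.

\subsection{Reference tasks}

\begin{lemma}\label{lem:seed}
Using $o(N)$ workers and one round, one can label a set of $R$ tasks in polynomial time so that, with probability tending to one, only $o(R)$ of these labels are wrong.
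\end{lemma}

\begin{proof}
Take $R$ tasks that include the given one, and let $v\in\{\pm1\}^R$ be their labels. Ask all of them to each of $N'=\lceil\sqrt{NR}\rceil$ workers. Given $v$, the answer vectors are independent and identically distributed. Their sub-Gaussian norm is bounded, because $Rs^2$ is bounded. Their second moment matrix is
\[
(1-s^2\E\theta^2)\,\mathrm{Id}+s^2\E\theta^2\,vv^T ,
\]
whose spectral gap tends to $A\,\E\theta^2>0$. The empirical second moment matrix differs from it by $O(\sqrt{R/N'})=o(1)$ in expected operator norm \cite[Theorem 4.7.1]{Vershynin}. By the Davis-Kahan theorem, the signs of its leading eigenvector agree with $v$ or with $-v$ on all but $o(R)$ tasks, with probability tending to one.

The columns $(v_jY_{ij})_i$ are exchangeable. So the given task is one of the exceptions with probability $o(1)$, and its label fixes the global sign.
\end{proof}

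We call these the \emph{reference tasks}, and we set their beliefs $y_j\in\{\pm1\}$ equal to the estimated labels.

\subsection{State evolution for one stage}

A stage starts from beliefs $y_j\in[-1,1]$ and disjoint sets $J_1,\dots,J_K$ of non-reference tasks. It uses $n$ new workers, where $n/N$ has a positive limit. Its parameters are a number $\eta\in[0,1)$, a piecewise constant rule $\chi:\mathbb R\to\{0,\dots,K\}$, numbers $\omega_k>0$, and bounded piecewise continuous functions $g_k$. When $\eta=0$ we take $\chi\equiv1$. Each worker $i$ is treated independently as follows.

\begin{enumerate}
\item \emph{Screening.} Ask $\lfloor\eta R\rfloor$ reference tasks and compute $X_i=s\sum_jy_jY_{ij}$ over them. The \emph{class} of the worker is $k=\chi(X_i)$. Dismiss the worker if $k=0$.
\item \emph{Batch.} Draw each task of $J_k$ independently with probability $\pi_k=\omega_k/(ns^2)$. Dismiss the worker if more than $R-\lfloor\eta R\rfloor$ tasks are drawn. Otherwise fill the batch up to that size with reference tasks that the worker has not seen, and ask the batch.
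\item \emph{Messages.} For each drawn task $j$, compute the cavity field $T_{i\to j}=s\sum_{j'\ne j}y_{j'}Y_{ij'}$, where $j'$ runs over the batch.
\end{enumerate}
A task $j\in J_k$ then receives
\[
S_j=s\sum_{i\text{ answered }j}Y_{ij}\,g_k(T_{i\to j}).
\]
Note that $\pi_k=O(R/N)\to0$. For a function $g$ and $a>0$, put $X=\eta A\theta+\sqrt{\eta A}\,\xi$ and $T=a\theta+\sqrt a\,\xi'$, and define
\[
m_k(g,a)=\E[\theta g(T);\chi(X)=k],\qquad\sigma_k^2(g,a)=\E[g(T)^2;\chi(X)=k].
\]

\begin{lemma}\label{lem:stage}
Fix the labels and beliefs, with $o(R)$ wrong reference labels. Suppose that, for each $k$, the quantity $\omega_k|J_k|/n$ has a limit smaller than $(1-\eta)A$. Suppose also that
\[
\frac{\omega_k}n\sum_{j\in J_k}(1-y_j^2)\qquad\text{and}\qquad\frac{\omega_k}n\sum_{j\in J_k}(1-y_jv_j)
\]
both tend to $(1-\eta)A-a_k$. Then, uniformly in $j\in J_k$, the variable $S_j$ is asymptotically Gaussian with mean $\omega_km_k(g_k,a_k)\,v_j$ and variance $\omega_k\sigma_k^2(g_k,a_k)$. Uniformly over pairs of distinct tasks, these variables are asymptotically independent.
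\end{lemma}

\begin{proof}
Consider a worker of class $k$ and bounded numbers $f_j$. The sum $s^2\sum_{j\text{ drawn}}f_j$ has mean $(\omega_k/n)\sum_{j\in J_k}f_j$ and variance $O(s^2)$. So the batch overflows with probability $o(1)$. Over the filled batch, both $s^2\sum y_j^2$ and $s^2\sum y_jv_j$ tend in probability to $a_k$, which is positive by the first hypothesis. Conditioning on one task being drawn changes these sums by $O(s^2)$. The central limit theorem then shows that, given $\theta_i$, the variables $X_i$ and $T_{i\to j}$ converge to the independent variables $X$ and $T$ above, with $a=a_k$.

Write $S_j=\sum_i\zeta_{ij}$, where $\zeta_{ij}=0$ if worker $i$ does not answer $j$. The vectors $(\zeta_{ij})_j$ are independent and identically distributed over $i$, with entries $O(s)$. Given $\theta_i$, the answer $Y_{ij}$ has mean $s\theta_iv_j$ and is independent of $X_i$, of the batch and of $T_{i\to j}$. Since $n\pi_ks^2=\omega_k$,
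\[
n\,\E\zeta_{ij}=\omega_km_kv_j+o(1),\qquad n\,\E\zeta_{ij}^2=\omega_k\sigma_k^2+o(1).
\]
For $j\ne j'$, the product $\zeta_{ij}\zeta_{ij'}$ vanishes unless both tasks are drawn. Thus $n\,\E|\zeta_{ij}\zeta_{ij'}|=O(n\pi_k^2s^2)=o(1)$. Lindeberg's theorem for $(S_j,S_{j'})$ completes the proof.
\end{proof}

\subsection{Sharing the tests among the classes}

Each class has two budgets, a total amount $C_k$ of testing time and an amount $I_k$ of testing time weighted by $u=1-y^2$. The next lemma says when a given demand can be split among the classes. It is a variant of the majorization criterion of Hardy, Littlewood and P\'olya \cite{HLP}.

\begin{lemma}\label{lem:split}
Let $d(u)\ge0$ be defined on a finite subset of $(0,1]$, and let $0<I_k\le C_k$ for $k=1,\dots,K$. Suppose that
\[
\sum_u\min(u,\kappa)\,d(u)\le\sum_k\min(\kappa C_k,I_k)\qquad\text{for all }\kappa\in(0,1].
\]
Then $d=\sum_kd_k$, with $d_k\ge0$, $\sum_ud_k(u)\le C_k$ and $\sum_uu\,d_k(u)\le I_k$.
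\end{lemma}

\begin{proof}
Suppose not. By Farkas' lemma there are $r_k,r_k'\ge0$ such that $p(u)=\min_k(r_k+r_k'u)$ satisfies
\[
\sum_up(u)\,d(u)>\sum_k(r_kC_k+r_k'I_k).
\]
On $[0,1]$ the function $p$ is nonnegative, nondecreasing, concave and piecewise linear. It is therefore a nonnegative combination of the constant $1$ and of functions $\min(u,\kappa)$. For each $f=\min(\cdot,\kappa)$, the hypothesis says that $\sum_uf(u)d(u)\le\sum_kC_kf(I_k/C_k)$. Dividing by $\kappa$ and letting $\kappa\to0$ gives the same for $f=1$. Hence
\[
\sum_up(u)\,d(u)\le\sum_kC_k\,p(I_k/C_k)\le\sum_k(r_kC_k+r_k'I_k),
\]
a contradiction.
\end{proof}

\begin{proposition}\label{prop:scheme}
Fix $\eta$ and $\chi$. For $k=1,\dots,K$, let $Q_k>0$ and $0<\underline a_k<(1-\eta)A$. Suppose that for every $a\in[\underline a_k,A]$ some bounded piecewise continuous $g$ has $m_k(g,a)^2/\sigma_k^2(g,a)\ge Q_k$. Put
\[
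C_k=\frac{(1-\eta)A\,Q_k}\alpha,\qquad I_k=\frac{\big((1-\eta)A-\underline a_k\big)Q_k}\alpha,\qquad\Psi_\kappa=\sum_k\min(\kappa C_k,I_k).
\]
Let $y\in(y_0,1)$ satisfy $F_\kappa(y)\le\Psi_\kappa$ for all $\kappa\in(0,1]$. Then for every $\varepsilon>0$ an efficient scheme has limiting error at most $(1-y)/2+\varepsilon$. Its number of rounds depends only on $\varepsilon$, $y$, $y_0$ and the numbers $C_k,I_k$.
\end{proposition}

\begin{proof}
\emph{The test for one task.} Choose $y'\in(y_0,y)$ with $y-y'<\varepsilon$. By convexity, $F_\kappa(y')\le\gamma_0\Psi_\kappa$ for all $\kappa$, where $\gamma_0=(y'-y_0)/(y-y_0)<1$. Fix $\gamma\in(\gamma_0,1)$.

Let $1/\delta$ be an integer. Observe the process $y(t)$ of \eqref{eq:ito} at the times $l\delta$, and let $\tau_\delta$ be the first $l$ with $|y(l\delta)|\ge y'$. Let $u_l$ be $1-y(l\delta)^2$, rounded up to a multiple of $\delta$. Define the demand
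\[
d(u)=\delta\sum_{l\ge0}\P(l<\tau_\delta,\ u_l=u).
\]
As $\delta\to0$, the time $\delta\tau_\delta$ tends almost surely to the exit time of $(-y',y')$. It has exponential tails uniformly in $\delta$, because from any point of that interval the process is outside it one time unit later with probability bounded below. So \eqref{eq:ito} gives $\sum_u\min(u,\kappa)d(u)\to F_\kappa(y')$, uniformly in $\kappa$.

We can therefore fix $\delta$ such that
\[
\sum_u\min(u,\kappa)\,d(u)\le\gamma\Psi_\kappa\qquad\text{for }1-y'^2\le\kappa\le1 .
\]
The inequality extends to smaller $\kappa$, where the left side is proportional to $\kappa$ and the right side is concave and vanishes at $0$. Lemma~\ref{lem:split} gives $d=\sum_kd_k$ with budgets $\gamma C_k$ and $\gamma I_k$.

The \emph{ideal test} proceeds as follows. At each step $l<\tau_\delta$ the task requests class $k$ with probability $d_k(u_l)/d(u_l)$, and then $\atanh y$ increases by $\delta v+\sqrt\delta\,\xi$. The test is cut off after $l_*$ steps, where $\P(\tau_\delta>l_*)\le\varepsilon$. The sign of the final belief is wrong with probability at most $(1-y')/2+\varepsilon/2\le(1-y)/2+\varepsilon$.

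\emph{The schedule.} Choose an integer $G$ with $\gamma(1+l_*/G)<1$. Apply Lemma~\ref{lem:seed}. Divide the remaining tasks into $G$ equal groups, all with initial belief $y_0$. Divide the remaining workers into $G+l_*$ equal groups of size $n$, one for each stage. Task group $r$ takes step $l$ of its tests in stage $r+l$. In each stage, $J_k$ is the set of tasks that request class $k$, and $\omega_k=\delta/Q_k$.

We show by induction on the stage that, within each task group, the empirical law of the labels, beliefs and requests converges in probability to that of the ideal test. Assume this at the start of a stage. The active task groups are at different steps $l$. Hence the following limits exist and satisfy
\begin{align*}
\lim\frac{\omega_k}n|J_k|&\le\frac{\alpha(1+l_*/G)}{Q_k}\sum_ud_k(u)<(1-\eta)A,\\
\lim\frac{\omega_k}n\sum_{j\in J_k}(1-y_j^2)&\le\frac{\alpha(1+l_*/G)}{Q_k}\sum_uu\,d_k(u)\le(1-\eta)A-\underline a_k .
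\end{align*}
In the ideal test the belief is the posterior mean of the label, so replacing $y_j^2$ by $y_jv_j$ does not change the second limit.

The workers of this stage are independent of the past. Lemma~\ref{lem:stage} thus applies conditionally on the past, with deterministic numbers $a_k\in[\underline a_k,A]$. Choose $g_k$ for $a=a_k$ as in the hypothesis. Then $\delta S_j/(\omega_km_k)$ is asymptotically Gaussian with mean $\delta v_j$ and variance $\delta Q_k\sigma_k^2/m_k^2\le\delta$. Add independent Gaussian noise to bring the variance up to $\delta$, and add the result to $\atanh y_j$.

These increments have the ideal law in the limit and are asymptotically pairwise independent. Chebyshev's inequality gives convergence of the new empirical laws. The rules for stopping and requesting have finitely many discontinuities. These do not matter, because the initial belief is exactly $y_0$ and later ideal beliefs have no atoms. This completes the induction.

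The scheme outputs $\hat v_j=\sign y_j$ and has the error of the ideal test in the limit. It uses at most $1+2(G+l_*)$ rounds and finitely many precomputed constants and scalar functions, and it runs in polynomial time.
\end{proof}

\subsection{Proofs of the upper bounds}\label{sec:upper}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:all}]
Fix $a\in(0,A)$. Take $\eta=0$ and $K=1$, so that every worker receives one batch. For $a'\ge a$, the function $g(T)=\E[\theta\mid T]$ has $m_1=\sigma_1^2=q(a')\ge q(a)$. We may thus take $\underline a_1=a$ and $Q_1=q(a)$, which gives $C_1=Aq(a)/\alpha$ and $I_1=(A-a)q(a)/\alpha$. By \eqref{eq:F}, the conditions $F_0(y)\le C_1$ and $F_1(y)\le I_1$ imply $F_\kappa(y)\le\Psi_\kappa$ for all $\kappa$. Apply Proposition~\ref{prop:scheme}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rare}]
If $y^*=y_0$, output $+1$ for every task. Otherwise fix $y\in(y_0,y^*)$ and a small $\eta>0$.

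Choose a grid $0<t_0<t_1<\dots<t_K$ with $t_0\le\eta$ and mesh at most $\eta$. Let $t_K$ exceed every value of $|\theta|$ in the support of $\phi$, and let no grid point be an atom of $|\theta|$. Put $\phi_k=\phi(t_{k-1}<|\theta|\le t_k)$. Keep class $k$ only if $\phi_k>0$ and $(1-\eta)t_{k-1}^2>(1+2\eta)c$. Let $\chi(x)=k$ if class $k$ is kept and $|x|/(\eta A)\in(t_{k-1},t_k]$, and let $\chi(x)=0$ otherwise.

As $\mu\to0$ we have $A\to\infty$, so $X/(\eta A)\to\theta$ in probability. With probability tending to one, an expert in a kept class is assigned to that class, and any other worker is dismissed.

Set $\underline a_k=2(1+2\eta)L/t_{k-1}^2$, which is less than $(1-\eta)A$ for kept classes. For $a\ge\underline a_k$ use the test
\begin{equation}\label{eq:test}
g(T)=\sign(T)\,\mathbf 1\big\{|T|\ge\sqrt{2(1+\eta)La}\,\big\}.
\end{equation}
A spammer passes it with probability at most $2\mu^{1+\eta}$. An expert with $|\theta|>t_{k-1}$ has $|\theta|\sqrt a\ge\sqrt{2(1+2\eta)L}$. It therefore has $g(T)=\sign\theta$ with probability $1-o(1)$, uniformly in $a$. Consequently
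\[
m_k\ge\mu\phi_kt_{k-1}-o(\mu),\qquad\sigma_k^2\le\mu\phi_k+o(\mu).
\]
For small $\mu$ we may thus take $Q_k=(1-\eta)\mu\phi_kt_{k-1}^2$. The resulting budgets do not depend on $\mu$:
\[
C_k=(1-\eta)^2\,b\,\phi_kt_{k-1}^2,\qquad I_k=(1-\eta)\,b\,\phi_k\big[(1-\eta)t_{k-1}^2-(1+2\eta)c\big].
\]

As $\eta\to0$, $\Psi_\kappa\to\Gamma_\kappa$ uniformly in $\kappa$. By convexity,
\[
F_\kappa(y)\le\frac{y-y_0}{y^*-y_0}\,\Gamma_\kappa ,
\]
and $\Gamma_\kappa\ge F_\kappa(y^*)$ is bounded away from zero on $[1-y^2,1]$. So for small $\eta$ we have $F_\kappa(y)\le\Psi_\kappa$ on that interval. The inequality extends to smaller $\kappa$ by \eqref{eq:F} and the concavity of $\Psi$.

Proposition~\ref{prop:scheme} now gives an error arbitrarily close to $(1-y)/2$, with a number of rounds independent of $\mu$. The expected number of questions, divided by $NR$, is in the limit at most $\eta+\P(\chi(X)\ne0)$. This is less than $2\eta$ for small $\mu$. Taking $y$ close to $y^*$ and $\eta$ small completes the proof.
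\end{proof}

By the Cauchy-Schwarz inequality, $q(a)\ge(\E\,\theta g(T))^2/\E g(T)^2$ for every $g$. For $\phi$ on $\{\pm1\}$, the test \eqref{eq:test} and the bound $q\le\mu$ therefore give the second half of \eqref{eq:step}. The first half follows from \eqref{eq:area} with $\S=\emptyset$ and $a=2L$, because $q$ is nondecreasing.

\begin{proof}[Proof of Corollary~\ref{cor:batch}]
Write the expected number of answers per task as $b/(\mu s^2)$. By \eqref{eq:step}, both sides of \eqref{eq:sandwich} tend to $\mathcal E(b,b(1-c))$, and the upper bound uses single batches. It remains to check that the lower bound survives when there are more workers with smaller batches.

The size of a batch is chosen before its worker answers anything, so it is independent of that worker's signs $Z_{i,\cdot}$. By Jensen's inequality, $\E x_{i,n}^2$ and $\E U_1(sx_{i,n})$ are nondecreasing in $n$. A batch of size $n$ therefore contributes to \eqref{eq:waldsum}, and to \eqref{eq:key} with $\S=\emptyset$, at most $n/R$ times the bound for a full batch. Both lower bounds thus hold with $N$ replaced by the expected number of answers divided by $R$. Solving $\mathcal E(b,b(1-c))=\varepsilon$ for $b$ gives the formula.
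\end{proof}

\section{Conclusion}

We have determined the optimal error of adaptive crowdsourcing in the Dawid-Skene model with diverging, sublinear workloads, in the limit of rare experts. The answer is the explicit condition \eqref{eq:main}, and polynomial-time schemes with a bounded number of rounds approach it. The hard phase that \cite{SZ} found for these crowds is thus absent once the requester may choose the questions. For experts of equal strength and unbiased labels, the efficient scheme also improves on the Bayes-optimal error of the random assignment.

Three restrictions remain. At fixed $\mu$, and for general priors, we have only the bounds \eqref{eq:sandwich}, which leave room for a gap of at most a factor of two in $\Delta$. Our scheme never re-weights the answers of earlier workers, and we expect that an optimal scheme at fixed $\mu$ must do so. Next, the upper bounds require each worker to see a vanishing fraction of the tasks. Finally, they use the weakness of individual answers, so they do not cover the sparse regime in which $s$ is constant.

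\end{document}
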